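\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\op}[1]{\|#1\|}
\newcommand{\row}[1]{\|#1\|_{\rm row}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\topic}[1]{\medskip\noindent\textbf{\emph{#1}}}
\def\A{{\boldsymbol A}} \def\B{{\boldsymbol B}} \def\D{{\boldsymbol D}}
\def\E{{\boldsymbol E}} \def\F{{\boldsymbol F}} \def\G{{\boldsymbol G}}
\def\I{{\boldsymbol I}} \def\K{{\boldsymbol K}} \def\L{{\boldsymbol L}}
\def\M{{\boldsymbol M}} \def\N{{\boldsymbol N}} \def\O{{\boldsymbol O}}
\def\P{{\boldsymbol P}} \def\Q{{\boldsymbol Q}} \def\R{{\boldsymbol R}}
\def\S{{\boldsymbol S}} \def\U{{\boldsymbol U}} \def\V{{\boldsymbol V}}
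\def\W{{\boldsymbol W}} \def\X{{\boldsymbol X}} \def\Y{{\boldsymbol Y}}
\def\Z{{\boldsymbol Z}}
\def\ba{{\boldsymbol a}} \def\bb{{\boldsymbol b}} \def\bc{{\boldsymbol c}}
\def\be{{\boldsymbol e}} \def\bu{{\boldsymbol u}} \def\bz{{\boldsymbol z}}
\def\bT{{\boldsymbol{\mathcal T}}} \def\bC{{\boldsymbol{\mathcal C}}}
\def\bDelta{{\boldsymbol\Delta}} \def\bXi{{\boldsymbol\Xi}}
\def\bLam{{\boldsymbol\Lambda}}
\def\calH{{\mathcal H}} \def\calM{{\mathcal M}} \def\calP{{\mathcal P}}
\def\EE{{\mathbb E}} \def\OO{{\mathbb O}} \def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\svd{\mathsf{SVD}} \def\trim{\mathsf{Trim}}
\def\trunc{\mathsf{Trunc}} \def\incoh{\mathsf{Incoh}}

\title{\Large\bfseries A Short Proof of the Recovery Guarantee for\\
Tensor Completion using Subspace Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank tensor can be completed from few noisy entries when one of its singular subspaces is approximately known. Li and Ng recently gave such a guarantee for their algorithm \textsf{TCSI}, with a sample size nearly linear in the two uncoupled dimensions. We give a short proof of this guarantee for the unmodified algorithm. We center the analysis at the population least squares solution and write each iteration as an exact identity, after which convergence requires a single estimate on the sampling operator. The only probabilistic tool is the matrix Bernstein inequality. Our conditions on the sample size and the subspace are weaker than the original ones, and our bias term is smaller by a factor of the rank. The original statement needs two corrections, one to the number of iterations and one to an incoherence parameter, and we show by examples that both are necessary.
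\end{abstract}

\section{Introduction}
In tensor completion, one estimates a low-rank tensor from a random sample of its entries. A $d\times d\times d$ tensor of bounded rank has $O(d)$ parameters, yet the standard polynomial-time guarantees ask for about $d^{3/2}$ samples \cite{BM,XYZ}. Li and Ng \cite{LN} showed that an estimate of the singular subspace along one mode brings this down to order $d\log d$. Their algorithm, \textsf{TCSI}, uses the estimate to pass to a smaller matrix regression problem, which it solves by spectral initialization and trimmed Riemannian gradient descent.

The proof in \cite{LN}, which is the only one we know of, expands the squared error of a gradient step. This calls for a lower bound on the correlation between the gradient and the error, and for an upper bound on the norm of the gradient. The lower bound is the harder part. It rests on an empirical process, controlled by Talagrand's inequality, symmetrization, the contraction principle and peeling. The whole argument uses ten lemmas.

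Related results for matrices do not cover the problem. Wei et al.\ \cite{WCCL} and Cai et al.\ \cite{CLY} prove local convergence of Riemannian gradient descent for noiseless matrix completion. Their neighborhood shrinks with the square root of the sampling rate, and the statistical error allowed in \cite{LN} can be much larger than that. Yang and Ma \cite{YM} allow noise and inexact subspaces, but study factored gradient descent for inductive matrix completion.

\subsection{Our Contributions}
We prove the main theorem of \cite{LN} from three observations.

First, the iterates should be compared with the orthogonal projection of the true tensor onto the model space. The error of the subspace then acts as centered noise, and the bias enters only in the last line, through the Pythagorean theorem.

Second, with the prescribed step size, a gradient step is the tangent projection of the target plus two perturbations; see \eqref{eq:identity}. The triangle inequality reduces contraction to one upper bound. The lower bound, and with it the empirical process, is not needed. The contraction also has enough room to lose a factor of two in the retraction, so no perturbation expansion of the SVD is needed.

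Third, the initial point need not be close to the target. It suffices that it is incoherent and that its column space is accurate, because the first gradient step then corrects the row space. Table \ref{tab:compare} compares the two proofs.

\begin{table}[htbp]
\centering\small
\begin{tabular}{l||p{0.42\textwidth}|p{0.29\textwidth}}
\hline
Step & Li and Ng \cite{LN} & This paper\\
\hline\hline
Contraction & Lower bound on the gradient correlation and upper bound on the gradient norm & One upper bound, \eqref{eq:key}\\
\hline
Concentration & Talagrand's inequality, symmetrization, contraction principle, peeling, two matrix Bernstein inequalities & One matrix Bernstein inequality\\
\hline
Retraction & Second-order SVD perturbation bound & Eckart--Young theorem\\
\hline
Initialization & Wedin's theorem and the truncation lemma of \cite{KMO} & Nearest-point property of row clipping\\
\hline
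\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

Several ingredients are borrowed, although we prove them here. Bounding a Riemannian step by the triangle inequality, and the curvature bound \eqref{eq:curv}, follow \cite{WCCL}. Property (E1) below is a block version of an inequality of Chen and Li \cite[Lemma 4.4]{CL}. Its spectral norm consequence goes back to Bhojanapalli and Jain \cite{BJ}, and a version with extra rank factors is in \cite[Lemmas 7 and 8]{LN}. Property (E2) is the tangent space isometry of \cite{CR,Recht}. The splitting \eqref{eq:split} adapts the one used in \cite{LN} for the gradient norm. Trimming as a source of incoherence is taken from \cite{CLX,LN}, and projecting the target is the usual device for misspecified least squares.

\subsection{Organization of the Paper}
Section \ref{sec:notation} fixes notation, and Section \ref{sec:formulation} describes the model and the algorithm. Section \ref{sec:theory} states the theorem and compares it with the original. Section \ref{sec:examples}, which the proof does not use, justifies the two corrections. The proofs are in Appendices \ref{app:proofs} and \ref{app:lemmas}.

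\section{Notations and Preliminaries}\label{sec:notation}
We write $\op{\cdot}$ for the Euclidean or operator norm, $\fro{\cdot}$ for the Frobenius norm, and $\OO_{p,r}$ for the $p\times r$ matrices with orthonormal columns. The symbols $\vee,\wedge$ denote maximum and minimum, and $\lesssim$ hides an absolute constant. The mode-$j$ unfolding and product are $\calM_j$ and $\times_j$. For matrices $\A,\A'$ with $p$ rows, put
\[
\row{\A}=\sqrt p\,\max_i\op{\A^\top\be_i},\qquad
[\A,\A']=\big(\row{\A}\fro{\A'}\big)\wedge\big(\fro{\A}\row{\A'}\big).
\]
We often use $\row{\A\B}\le\row{\A}\op{\B}$.

The rank-$r$ truncated SVD is denoted by $\svd_r$. By the Eckart--Young theorem, it is a best approximation of rank at most $r$ in both $\op{\cdot}$ and $\fro{\cdot}$. If $\M$ has rank $r$ and compact SVD $\L\S\R^\top$, the orthogonal projection $\calP_\M$ onto the tangent space at $\M$ is defined by
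\[
\X-\calP_\M\X=\calP_\M^\perp\X=(\I-\L\L^\top)\X(\I-\R\R^\top).
\]
It satisfies
\begin{equation}\label{eq:tangent}
\fro{\calP_\M\X}^2\le\fro{\L^\top\X}^2+\fro{\X\R}^2\le 2r\op{\X}^2 .
\end{equation}

\section{Problem Formulation}\label{sec:formulation}
Let $\bT^*=\bC^*\times_1\U^*\times_2\V^*\times_3\W^*\in\RR^{d_1\times d_2\times d_3}$ have Tucker rank $(r_1,r_2,r_3)$ and orthonormal factors. We observe
\[
y_i=[\bT^*]_{\omega_i}+\epsilon_i,\qquad i=1,\dots,n,
\]
where the $\omega_i$ are independent and uniform on $[d_1]\times[d_2]\times[d_3]$. Set
\[
d=\max_j d_j\ge2,\quad d^*=d_1d_2d_3,\quad r^*=r_1r_2r_3,\quad r=r_2,\quad m=d_2\vee d_3r_1,\quad \eta=d^*/n .
\]
Tucker ranks obey $r_2\le r_1r_3$, so $r$ is the number $r_2\wedge r_1r_3$ used in \cite{LN}.

\subsection{Incoherence and Condition Number}
For $\U\in\OO_{p,k}$, let $\incoh(\U)=\row{\U}^2/k\ge1$. We assume that $\U^*,\V^*,\W^*$ have incoherence at most $\mu$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and smallest nonzero singular values among the three unfoldings of $\bT^*$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. We use the scales
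\[
\zeta=\mu\lambda_{\max}\sqrt{\frac{r_2r_3}{d_2d_3}},\qquad
s=\zeta\sqrt{d_2d_3r_1}=\mu\sqrt{r^*}\lambda_{\max},\qquad
\lambda=\frac{\lambda_{\min}}2,\qquad
\nu=\frac{s^2}{\lambda^2}=4\mu^2\kappa^2r^* .
\]
Note that $\kappa\sqrt r\le s/\lambda$. The mode-1 fiber of $\bT^*$ at position $(k,g)$ equals $\U^*\bc_{kg}$, where
\begin{equation}\label{eq:fiber}
\bc_{kg}=\calM_1(\bC^*)(\V^{*\top}\be_k\otimes\W^{*\top}\be_g),\qquad \op{\bc_{kg}}\le\zeta .
\end{equation}

\subsection{Tensor Completion with Side Information}
The side information is a fixed matrix $\U_s\in\OO_{d_1,r_1}$ with rows $\bu_j^\top$. Let $\O$ be an orthogonal matrix minimizing $\fro{\U_s-\U^*\O}$. The parameters $\delta,\gamma,\mu_s$ of \cite{LN} are given by
\[
\delta=\fro{\U_s\U_s^\top-\U^*\U^{*\top}},\qquad
\gamma\delta=\row{\U_s-\U^*\O},\qquad \mu_s=\incoh(\U_s).
\]
We also put $\beta=\max_j\op{\bu_j}=\sqrt{\mu_sr_1/d_1}$ and $\bar\mu=\mu_s\vee\incoh(\U^*)$. By the triangle inequality,
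\begin{equation}\label{eq:gamma}
\gamma\delta\le2\sqrt{\bar\mu r_1}\le2\beta\sqrt{\mu d_1}.
\end{equation}

For $\omega=(j,k,g)$, let $\Y_\omega=\be_k(\be_g\otimes\bu_j)^\top\in\RR^{d_2\times d_3r_1}$. Then $\inp{\Y_\omega}{\M}$ is entry $\omega$ of the tensor $\calM_2^{-1}(\M)\times_1\U_s$, and $\sum_\omega\inp{\Y_\omega}{\M}\Y_\omega=\M$. Our target and its residual are
\[
\N=\calM_2(\bT^*\times_1\U_s^\top)=\V^*\calM_2(\bC^*)(\W^*\otimes\U_s^\top\U^*)^\top,\qquad
\bDelta=\bT^*\times_1(\I-\U_s\U_s^\top).
\]
Thus $[\bT^*]_\omega=\inp{\Y_\omega}{\N}+\Delta_\omega$. Since the fibers of $\bDelta$ are orthogonal to $\U_s$,
\begin{equation}\label{eq:pyth}
\sum_\omega\Delta_\omega\Y_\omega=0,\qquad
\fro{\calM_2^{-1}(\M)\times_1\U_s-\bT^*}^2=\fro{\M-\N}^2+\fro{\bDelta}^2 .
\end{equation}

Assume $\delta\le1$ from now on. If $\cos\phi_a$ are the singular values of $\U_s^\top\U^*$, then $\delta^2=2\sum_a\sin^2\phi_a$, so each $\cos\phi_a\ge1/\sqrt2$. Hence $\N$ has rank $r$, with $\sqrt2\lambda\le\sigma_r(\N)\le\op{\N}\le\lambda_{\max}$. By \eqref{eq:fiber}, its entries lie in $[-\zeta,\zeta]$. In its compact SVD $\N=\L^*\S^*\R^{*\top}$, the factor $\L^*$ is a rotation of $\V^*$, and $\R^*=(\W^*\otimes\I_{r_1})\Q$ for some $\Q\in\OO_{r_1r_3,r}$. Therefore
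\begin{equation}\label{eq:incoh}
\row{\L^*}\le\sqrt{\mu r},\qquad \row{\R^*}\le\sqrt{\mu r_1r_3}.
\end{equation}

The fibers of $\bDelta$ are $\D\bc_{kg}$, where $\D=(\I-\U_s\U_s^\top)(\U^*\O-\U_s)\O^\top$. We have $\fro{\U^*\O-\U_s}^2=2\sum_a(1-\cos\phi_a)\le\delta^2$. So $\fro{\D}\le\delta$, and the rows of $\D$ have norm at most $\gamma\delta/\sqrt{d_1}+\beta\delta$. This gives
\begin{equation}\label{eq:Delta}
\fro{\bDelta}\le\lambda_{\max}\delta,\qquad
\sum_j\Delta_{jkg}^2\le\zeta^2\delta^2,\qquad
|\Delta_\omega|\le\zeta\big(\beta\delta+\gamma\delta/\sqrt{d_1}\big).
\end{equation}

\subsection{Algorithm}
The map $\trim_\zeta$ clips each entry to $[-\zeta,\zeta]$. For $\X\in\OO_{p,r}$ and $t>0$, let $\bLam_t$ be the diagonal matrix with entries $1\wedge t/(\sqrt p\,\op{\X^\top\be_i})$, read as $1$ on zero rows. Define
\[
\trunc(\X,\mu)=\bLam_a\X(\X^\top\bLam_a^2\X)^{-1/2},\qquad a=\sqrt{\mu r}.
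\]
In this notation, \textsf{TCSI} \cite[Algorithms 1--3]{LN} is the following procedure.
\begin{enumerate}
\item Compute $\widetilde\M=\svd_r\big(\eta\sum_iy_i\Y_{\omega_i}\big)=\widetilde\L\widetilde\S\widetilde\R^\top$. Set $\L_0=\trunc(\widetilde\L,\mu)$, $\R_0=\trunc(\widetilde\R,\mu)$ and $\M_0=\L_0\L_0^\top\widetilde\M\R_0\R_0^\top$.
\item For $l=0,\dots,l_{\max}-1$, set $\G_l=\sum_i(\inp{\Y_{\omega_i}}{\M_l}-y_i)\Y_{\omega_i}$ and
\[
\W_l=\trim_\zeta(\M_l-\eta\calP_{\M_l}\G_l),\qquad \M_{l+1}=\svd_r(\W_l).
\]
\item Return $\widehat\bT=\calM_2^{-1}(\M_{l_{\max}})\times_1\U_s$.
\end{enumerate}

\topic{Discussion of one step.}
The randomness enters through a centered operator and a centered matrix,
\[
\calH(\M)=\eta\sum_i\inp{\Y_{\omega_i}}{\M}\Y_{\omega_i}-\M,\qquad
\Z=\eta\sum_i(\Delta_{\omega_i}+\epsilon_i)\Y_{\omega_i}.
\]
Indeed, substituting for $y_i$ and using $\calP_{\M_l}\M_l=\M_l$, we get for $\M_l$ of rank $r$
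\begin{equation}\label{eq:identity}
\eta\sum_iy_i\Y_{\omega_i}=\N+\calH(\N)+\Z,\qquad
\M_l-\eta\calP_{\M_l}\G_l=\calP_{\M_l}\big(\N-\calH(\M_l-\N)+\Z\big).
\end{equation}
Trimming moves no entry away from the corresponding entry of $\N$. Also $\fro{\M_{l+1}-\W_l}\le\fro{\N-\W_l}$, so $\svd_r$ at most doubles the distance to $\N$. With \eqref{eq:tangent}, this yields
\begin{equation}\label{eq:step}
\fro{\M_{l+1}-\N}\le2\Big(\fro{\calP_{\M_l}^\perp\N}+\fro{\calP_{\M_l}\calH(\M_l-\N)}+\sqrt{2r}\,\op{\Z}\Big).
\end{equation}
Call a $d_2\times d_3r_1$ matrix $\M$ \emph{flat} if $\row{\M}\vee\row{\M^\top}\le s$. Matrices with entries in $[-\zeta,\zeta]$, such as $\N$ and $\W_l$, are flat. The map $\svd_r$ acts as an orthogonal projection on the rows, and also on the columns. Hence $\M_l$ is flat for every $l\ge1$.

\section{Theoretical Guarantees}\label{sec:theory}
As in \cite{LN}, the noise is subgaussian.\footnote{The inequality is printed in \cite{LN} for positive arguments, but the proof there uses it in this standard two-sided sense.}
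\begin{assumption}\label{ass:noise}
The $\epsilon_i$ are i.i.d., independent of the sampled positions, and $\EE e^{t\epsilon_i}\le e^{t^2\sigma^2/2}$ for some $\sigma>0$ and all $t\in\RR$.
\end{assumption}

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2$ with the following property. Let Assumption \ref{ass:noise} hold, together with
\begin{enumerate}[label={\rm(\arabic*)}]
\item Sample size: $n\ge C_1\,m\,r_1(r^*)^2\mu_s\mu^4\kappa^4\log d$;
\item Accuracy of side information: $\delta\le1$;
\item Signal-to-noise ratio: $\lambda_{\min}/\sigma\ge C_2\,\kappa\sqrt{d^*mr\log d/n}$.
\end{enumerate}
Then with probability at least $1-4d^{-10}$, simultaneously for all $l_{\max}\ge1$,
\begin{equation}\label{eq:main}
\begin{split}
\frac1{d^*}\fro{\widehat\bT-\bT^*}^2\lesssim{}&
\frac{\lambda_{\max}^2\delta^2}{d^*}+\frac{mr\log d}{n}\,\sigma^2\\
&+\frac{rr^*\mu_s\mu^2}{n^2d_1}(\gamma^2\delta^2\wedge\bar\mu r_1)\lambda_{\max}^2\log^2d
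+16^{-l_{\max}}\frac{\lambda_{\min}^2}{d^*}.
\end{split}
\end{equation}
\end{theorem}

\topic{Comparison of the conditions.}
Theorem 1 of \cite{LN} assumes (3) and
\[
n\ge C_1m(r_1^3r^4\vee rr^*)\mu_s\mu^4\kappa^8\log d,\qquad
\delta\le\tfrac12\kappa^{-2}\wedge c_1r^{-1/2}\kappa^{-1}.
\]
These imply (1) and (2). Indeed, $r_3\lambda_{\min}^2\le\fro{\bT^*}^2\le r\lambda_{\max}^2$ gives $r_3\le\kappa^2r$, and so $r_1(r^*)^2\kappa^4\le r_1^3r^4\kappa^8$. Our failure probability is below the original $12d^{-10}$, and the first term of \eqref{eq:main} is smaller than the original one by a factor $r$.

\topic{Two corrections to the original statement.}
Apart from these gains, \eqref{eq:main} differs from the bound printed in \cite{LN} in two places. Section \ref{sec:examples} shows that the printed bound is false in both.

The first is the optimization error, the last term of \eqref{eq:main}. The recursion in \cite{LN} produces such a term too, but the theorem there omits it once $l_{\max}\ge\lceil\log(C_3r\kappa)\rceil$. If $\mathsf{err}^2/d^*$ denotes the sum of the first three terms, it can be omitted once $l_{\max}\ge\log_4(\lambda_{\min}/\mathsf{err})$.

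The second is that \cite{LN} has $\mu_s$ in place of $\bar\mu$ inside the minimum. This comes from the inequality $\gamma\delta\le2\sqrt{\mu_sr_1}$, used in the proof of Lemma 10 there, which can fail if $\U^*$ is more coherent than $\U_s$. Whenever that inequality holds, the two versions of the term agree up to a factor of $4$.

\topic{What is needed from the sample.}
Let $c_0=10^{-4}$. Lemma \ref{lem:event} shows that the following properties hold with high probability, and the rest of the proof is deterministic.
\begin{enumerate}[label=(E\arabic*)]
\item For all $\A,\A'$ with $d_2$ rows and $\B,\B'$ with $d_3r_1$ rows, of compatible widths,
\[
|\inp{\calH(\A\B^\top)}{\A'\B'^\top}|\le\frac{c_0}{\nu}\,[\A,\A']\,[\B,\B'].
\]
\item $\op{\calP_\N\calH\calP_\N}\le c_0$.
\item $\sqrt r\,\op{\Z}\le c_0\lambda/\kappa$.
\end{enumerate}

\subsection{Initialization}
The algorithm truncates $\widetilde\R$ at incoherence $\mu$, whereas \eqref{eq:incoh} bounds the incoherence of $\R^*$ only by $\mu r_1r_3/r$. The truncation may therefore distort the row space. We avoid this difficulty by counting the first gradient step as part of the initialization.

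\begin{theorem}\label{thm:init}
If $\delta\le1$ and {\rm(E1)}, {\rm(E3)} hold, then $\M_0$ has rank $r$ and $\fro{\M_1-\N}\le\lambda/16$.
\end{theorem}

\subsection{Local Convergence}
From then on, the error decreases geometrically to the noise level.

\begin{theorem}\label{thm:local}
Let $\delta\le1$ and let {\rm(E1)--(E3)} hold. If $l\ge1$ and $\fro{\M_l-\N}\le\lambda/16$, then $\M_l$ has rank $r$ and
\[
\fro{\M_{l+1}-\N}\le\tfrac14\fro{\M_l-\N}+3\sqrt r\,\op{\Z}\le\lambda/16 .
\]
\end{theorem}

\section{Necessity of the Corrections}\label{sec:examples}
Let $d_2=d_3=q\ge2$ and $\bT^*=\bu^*\otimes\be_1\otimes\be_1$, where $\bu^*$ is a unit vector of incoherence at most $q$. Let $\U_s=\bu=(1,\dots,1)^\top/\sqrt{d_1}$. Then $\mu=q$ and $\mu_s=\kappa=\lambda_{\max}=\zeta=1$. Take $\epsilon_i=0$, so that $\sigma>0$ may be chosen arbitrarily small. Let $J$ be the set of $i$ for which $\omega_i$ has the form $(j_i,1,1)$, and put
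\[
h=\frac{q^2|J|}{n},\qquad b=\frac{q^2}{n}\sum_{i\in J}\sqrt{d_1}\,u^*_{j_i}.
\]
If $0<b\le h\le1$, the iterates are $\M_l=x_l\be_1\be_1^\top$ with $x_0=b$ and $x_{l+1}=(1-h)x_l+b\in(0,1]$. Neither truncation nor trimming is active. Solving the recursion gives
\begin{equation}\label{eq:example}
\fro{\widehat\bT-\bT^*}\ge1-x_{l_{\max}}=1-\frac bh\big(1-(1-h)^{l_{\max}+1}\big).
\end{equation}
By the central limit theorem, $\PP(1/2\le h<1)\ge1/3$ when $n/q^2$ is large.

\medskip\noindent\textit{Example 1: The number of iterations.}
Take $d_1=q=2$ and $\bu^*=\bu$, so that $\delta=\gamma\delta=0$ and $b=h$. Fix a large $n$ and any $l_{\max}$. With probability at least $1/3>12d^{-10}$, the right side of \eqref{eq:example} is at least $n^{-l_{\max}-1}$. The bound printed in \cite{LN} tends to zero with $\sigma$, so it fails.

\medskip\noindent\textit{Example 2: The incoherence parameter.}
Take $q$ large, $n=q^6$, $d_1=q^{10}$ and $\sqrt{d_1}\,\bu^*=(-\sqrt q,a,\dots,a)^\top$, where $a=\sqrt{(d_1-q)/(d_1-1)}$. Then $\delta^2\le2\op{\bu-\bu^*}^2\lesssim q^{-9}$. For small $\sigma$ all conditions of \cite{LN} hold, and the printed bound reads $\fro{\widehat\bT-\bT^*}^2\lesssim q^{-8}\log^2q$. However, with probability at least $1/(6d_1)>12d^{-10}$, we have $1/2\le h<1$ and exactly one $i\in J$ has $j_i=1$. In that case $b=a(h-q^{-4})-q^{-7/2}\in(0,h-q^{-7/2}]$, and \eqref{eq:example} gives $\fro{\widehat\bT-\bT^*}^2\ge q^{-7}$ for every $l_{\max}$.

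\appendix
\section*{Appendices}

\section{Proofs}\label{app:proofs}
Lemmas \ref{lem:trunc}--\ref{lem:event} are proved in Appendix \ref{app:lemmas}. We begin with a remark that is used twice. Let $\M$ have rank at most $r$ and $\fro{\M-\N}\le\lambda/16$. Then $\sigma_r(\M)\ge\lambda$ by Weyl's inequality. Its compact SVD $\L\S\R^\top$ satisfies $(\I-\L^*\L^{*\top})\L=(\I-\L^*\L^{*\top})(\M-\N)\R\S^{-1}$, and likewise after transposition. Hence
\begin{equation}\label{eq:angle}
\fro{(\I-\L^*\L^{*\top})\L}\vee\fro{(\I-\R^*\R^{*\top})\R}\le\fro{\M-\N}/\lambda .
\end{equation}

\subsection{Proof of Theorem \ref{thm:init}}
Let $\tau=c_0\lambda/\kappa$. Taking unit vectors for $\A',\B'$ in (E1) and using $\kappa\sqrt r\le s/\lambda$, we get
\begin{equation}\label{eq:spectral}
\sqrt r\,\op{\calH(\A\B^\top)}\le\tau\,\row{\A}\row{\B}/s .
\end{equation}
With \eqref{eq:incoh}, this gives $\sqrt r\,\op{\calH(\N)}\le\tau$. By \eqref{eq:identity}, the Eckart--Young theorem and (E3),
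\[
\fro{\widetilde\M-\N}\le\sqrt{2r}\,\op{\widetilde\M-\N}\le2\sqrt{2r}\,\op{\calH(\N)+\Z}\le6\tau .
\]
In particular, $\widetilde\M$ has rank $r$ and $\op{\widetilde\M}\le2\lambda_{\max}=4\kappa\lambda$.

By \eqref{eq:angle}, the factors $\widetilde\L$ and $\widetilde\R$ are within $6\tau/\lambda\le1/2$ of $\L^*\L^{*\top}\widetilde\L$ and $\R^*\R^{*\top}\widetilde\R$ in Frobenius norm. The latter two matrices obey the bounds \eqref{eq:incoh}. Lemma \ref{lem:trunc}, with $t=\sqrt{\mu r}$ and $t=\sqrt{\mu r_1r_3}$ respectively, gives
\[
\row{\L_0}\le2\sqrt{\mu r},\qquad \row{\R_0}\le2\sqrt{\mu r_1r_3},\qquad
\fro{(\I-\L_0\L_0^\top)\widetilde\L}\le6\tau/\lambda .
\]
It also shows that $\L_0^\top\widetilde\M\R_0$ is invertible. So $\M_0$ has rank $r$ and the same column space as $\L_0$, and
\[
\fro{\calP_{\M_0}^\perp\N}\le\fro{(\I-\L_0\L_0^\top)\N}
\le\fro{\N-\widetilde\M}+\fro{(\I-\L_0\L_0^\top)\widetilde\L}\,\op{\widetilde\M}\le30\kappa\tau .
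\]
Finally, \eqref{eq:spectral} gives $\sqrt r\,\op{\calH(\M_0)}\le8\tau$. Now \eqref{eq:step} and \eqref{eq:tangent} yield
\[
\fro{\M_1-\N}\le2\big(30\kappa\tau+\sqrt2\,(8\tau+\tau+\tau)\big)\le90c_0\lambda\le\lambda/16 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:local}}
Write $\M=\M_l=\L\S\R^\top$, $\E=\M-\N$ and $e=\fro{\E}\le\lambda/16$. We know that $\M$ is flat and $\sigma_r(\M)\ge\lambda$. We show that each of the first two terms in the parentheses of \eqref{eq:step} is at most $e/16$.

Let $\N^+$ be the pseudoinverse of $\N$. Since $\N=\N\N^+\N$, and the two projections below annihilate $\M$,
\begin{equation}\label{eq:curv}
\fro{\calP_\M^\perp\N}=\fro{(\I-\L\L^\top)\E\N^+\E(\I-\R\R^\top)}\le e^2/\lambda\le e/16 .
\end{equation}

For the second term, put $\P=\L^*\L^{*\top}$ and $\K=(\I-\P)\L$. From \eqref{eq:angle}, flatness, and the formulas $\L=\M\R\S^{-1}$ and $\L^*=\N\R^*(\S^*)^{-1}$, we have
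\[
\fro{\K}\le e/\lambda,\qquad \row{\L}\vee\row{\L^*}\le s/\lambda,\qquad
\row{\M^\top\L}\le s,\qquad \row{\E^\top\L^*}\le2s .
\]
Moreover $\E=\P\E+\K\L^\top\M$ and $\L=\P\L+\K$. So for any $\B\in\RR^{d_3r_1\times r}$ with $\fro{\B}=1$,
\begin{equation}\label{eq:split}
\begin{split}
\inp{\calH(\E)}{\L\B^\top}={}&\inp{\calH(\P\E)}{\P\L\B^\top}
+\inp{\calH(\L^*(\E^\top\L^*)^\top)}{\K\B^\top}\\
&+\inp{\calH(\K(\M^\top\L)^\top)}{\L\B^\top}.
\end{split}
\end{equation}
Both $\P\E$ and $\P\L\B^\top$ lie in the tangent space at $\N$. We apply (E2) to the first term and (E1) to the other two, and obtain
\[
|\inp{\calH(\E)}{\L\B^\top}|\le c_0e+\frac{c_0}{\nu}\cdot\frac s\lambda\cdot\frac e\lambda\cdot(2s+s)=4c_0e .
\]
Thus $\fro{\L^\top\calH(\E)}\le4c_0e$. Flatness, (E1), (E2) and \eqref{eq:angle} are symmetric in rows and columns, so also $\fro{\calH(\E)\R}\le4c_0e$. By \eqref{eq:tangent},
\begin{equation}\label{eq:key}
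\fro{\calP_\M\calH(\E)}\le8c_0e\le e/16 .
\end{equation}
Substituting \eqref{eq:curv} and \eqref{eq:key} into \eqref{eq:step} gives the first inequality of the theorem. The second follows from (E3). \qed

\subsection{Proof of Theorem \ref{thm:main}}
Work on the event of Lemma \ref{lem:event}. By Theorems \ref{thm:init} and \ref{thm:local} and induction,
\[
\fro{\M_l-\N}\le4^{-l}\lambda+4\sqrt r\,\op{\Z}\qquad\text{for all }l\ge1 .
\]
Combining this with \eqref{eq:pyth}, \eqref{eq:Delta} and the bound \eqref{eq:Z} of that lemma, we get
\[
\fro{\widehat\bT-\bT^*}^2\lesssim16^{-l_{\max}}\lambda_{\min}^2+\lambda_{\max}^2\delta^2+\eta mr\sigma^2\log d+r\Gamma^2 .
\]
By the definition of $\Gamma$,
\[
\frac{r\Gamma^2}{d^*}=\frac{rr^*\mu_s\mu^2}{n^2d_1}\,\gamma^2\delta^2\lambda_{\max}^2\log^2d ,
\]
and $\gamma^2\delta^2\le4(\gamma^2\delta^2\wedge\bar\mu r_1)$ by \eqref{eq:gamma}. Dividing the error bound by $d^*$ gives \eqref{eq:main}. \qed

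\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:trunc}
Let $\X\in\OO_{p,r}$, $\X_0=\trunc(\X,\mu)$ and $t\ge a=\sqrt{\mu r}$. Suppose that $\fro{\X-\F}\le1/2$ for some $\F$ with $\row{\F}\le t$. Then $\X^\top\X_0$ is invertible and $\row{\X_0}\le2t$. If $t=a$, then also $\fro{(\I-\X_0\X_0^\top)\X}\le\fro{\X-\F}$.
\end{lemma}
\begin{proof}
Invertibility holds because $\X^\top\bLam_a\X$ is positive definite. The matrix $\bLam_t\X$ is the nearest point to $\X$ in the set $\{\row{\cdot}\le t\}$. Hence $\fro{\X-\bLam_t\X}\le\fro{\X-\F}\le1/2$, and $\sigma_r(\bLam_t\X)\ge1/2$. Since $\bLam_a\ge(a/t)\bLam_t$ entrywise, we get $\sigma_r(\bLam_a\X)\ge a/(2t)$, and so $\row{\X_0}\le a\cdot2t/a$. If $t=a$, then $\I-\X_0\X_0^\top$ annihilates $\bLam_t\X$, which gives the last claim.
\end{proof}

We use the matrix Bernstein inequality in the following form.

\begin{theorem}[{\cite[Theorem 6.2]{Tropp}}]\label{thm:bernstein}
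Let $\X_1,\dots,\X_n$ be independent, centered, symmetric random matrices of order $k$. Suppose that $\EE\X_i^p\preceq\frac{p!}2K^{p-2}w\I$ for all integers $p\ge2$. Then for $t\ge0$, the largest eigenvalue of $\sum_i\X_i$ exceeds $t$ with probability at most $k\exp\big(-t^2/(2nw+2Kt)\big)$.
\end{theorem}

\begin{lemma}\label{lem:sample}
Let $\A_\omega$ be fixed matrices of a common size, with at most $d^3$ rows and columns. Suppose that $\op{\A_\omega}\le b$ and $\op{\sum_\omega\A_\omega\A_\omega^\top}\vee\op{\sum_\omega\A_\omega^\top\A_\omega}\le v$. Under Assumption \ref{ass:noise}, each of
\[
\Big\|\eta\sum_i\A_{\omega_i}-\sum_\omega\A_\omega\Big\|\qquad\text{and}\qquad
\frac1\sigma\Big\|\eta\sum_i\epsilon_i\A_{\omega_i}\Big\|
\]
is $\lesssim\sqrt{\eta v\log d}+\eta b\log d$ with probability at least $1-d^{-10}$.
\end{lemma}
\begin{proof}
Let $\D_i=\left(\begin{smallmatrix}0&\A_{\omega_i}\\ \A_{\omega_i}^\top&0\end{smallmatrix}\right)$, so that $\op{\D_i}\le b$ and $\EE\D_i^2\preceq(v/d^*)\I$. The two quantities equal $\eta$ times the largest eigenvalue of $\sum_i\X_i$, with $\X_i=\D_i-\EE\D_i$ and $\X_i=(\epsilon_i/\sigma)\D_i$ respectively. In the first case $\EE\X_i^p\preceq(2b)^{p-2}\EE\D_i^2$. In the second, $\EE\X_i^p\preceq4p!\,b^{p-2}\EE\D_i^2$, because $\EE|\epsilon_i/\sigma|^p\le p!\,\EE e^{|\epsilon_i|/\sigma}\le4p!$. Apply Theorem \ref{thm:bernstein} with $k\le2d^3$, $K=2b$, $w=8v/d^*$, and $t$ a large constant multiple of $\sqrt{(v/\eta)\log d}+b\log d$.
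\end{proof}

\begin{lemma}\label{lem:event}
Under the conditions of Theorem \ref{thm:main}, with probability at least $1-4d^{-10}$, properties {\rm(E1)--(E3)} hold and
\begin{equation}\label{eq:Z}
\op{\Z}\lesssim\frac{\lambda\delta}{\sqrt r}+\sigma\sqrt{\eta m\log d}+\Gamma,\qquad
\text{where }\ \Gamma=\frac{\eta\beta\zeta\gamma\delta\log d}{\sqrt{d_1}} .
\end{equation}
\end{lemma}
\begin{proof}
Put $\theta=\sqrt{\mu_sr_1m\log d/n}$ and $\alpha=\sqrt{\eta m\log d}$. Condition (1) says that $\theta\nu\le4/\sqrt{C_1}$, and we may assume $C_1\ge16$. Directly from the definitions,
\begin{equation}\label{eq:scales}
\alpha\beta=\theta\sqrt{d_2d_3},\qquad \alpha\beta\zeta\le\theta s,\qquad
\eta\beta\log d=\alpha^2\beta/m\le\theta\alpha\le\alpha .
\end{equation}
We apply Lemma \ref{lem:sample} four times, writing $\omega=(j,k,g)$ and using $\sum_j\bu_j\bu_j^\top=\I_{r_1}$.

\medskip\noindent\textit{Property (E1).}
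Take $\A_\omega=\be_k(\be_g\otimes\bu_j\otimes\bu_j)^\top$, and let $\bXi=\eta\sum_i\A_{\omega_i}-\sum_\omega\A_\omega$. We have
\[
\sum_\omega\A_\omega\A_\omega^\top=d_3\sum_j\op{\bu_j}^4\,\I\preceq d_3r_1\beta^2\I,\qquad
\sum_\omega\A_\omega^\top\A_\omega=d_2\,\I\otimes\sum_j(\bu_j\bu_j^\top)^{\otimes2}\preceq d_2\beta^2\I .
\]
So $b=\beta^2$ and $v=m\beta^2$ are admissible, and \eqref{eq:scales} gives $\op{\bXi}\lesssim\theta\sqrt{d_2d_3}$.

Cut each $\bb\in\RR^{d_3r_1}$ into $d_3$ blocks $\bb_g\in\RR^{r_1}$, and let $\bb*\bb'$ be the vector with blocks $\bb_g\otimes\bb'_g$. With $\circ$ denoting the entrywise product, $\inp{\Y_\omega}{\ba\bb^\top}\inp{\Y_\omega}{\ba'\bb'^\top}=(\ba\circ\ba')^\top\A_\omega(\bb*\bb')$. Hence
\[
\inp{\calH(\ba\bb^\top)}{\ba'\bb'^\top}=(\ba\circ\ba')^\top\bXi\,(\bb*\bb').
\]
Sum this over the matching columns $(\ba,\bb)$ of $(\A,\B)$ and $(\ba',\bb')$ of $(\A',\B')$. By the Cauchy--Schwarz inequality,
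\[
|\inp{\calH(\A\B^\top)}{\A'\B'^\top}|\le\op{\bXi}
\Big(\sum_k\op{\A^\top\be_k}^2\op{\A'^\top\be_k}^2\Big)^{1/2}
\Big(\sum_g\fro{\B_g}^2\fro{\B'_g}^2\Big)^{1/2},
\]
where $\B_g$ is the $g$-th block of $r_1$ rows. Now $\op{\A^\top\be_k}^2\le\row{\A}^2/d_2$ and $\fro{\B_g}^2\le\row{\B}^2/d_3$, and likewise for $\A',\B'$. So the right side is $\lesssim\theta\,[\A,\A']\,[\B,\B']$. This is (E1) when $C_1$ is large.

\medskip\noindent\textit{Property (E2).}
Take $\A_\omega=\bz_\omega\bz_\omega^\top$, where $\bz_\omega$ is the vectorization of $\calP_\N\Y_\omega$. Then $\sum_\omega\A_\omega$ represents $\calP_\N$, and $\eta\sum_i\A_{\omega_i}-\sum_\omega\A_\omega$ represents $\calP_\N\calH\calP_\N$. By \eqref{eq:tangent}, \eqref{eq:incoh} and $\R^*=(\W^*\otimes\I)\Q$,
\[
\op{\bz_\omega}^2\le\rho:=\mu\beta^2(r_2/d_2+r_3/d_3).
\]
So $b=v=\rho$ are admissible. Since $\eta\rho\log d=\mu\theta^2(r_2d_3+r_3d_2)/m\le\theta^2\nu$, we get $\op{\calP_\N\calH\calP_\N}\lesssim\theta\nu$. This is (E2) when $C_1$ is large.

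\medskip\noindent\textit{Property (E3) and the bound \eqref{eq:Z}.}
For the noise, take $\A_\omega=\Y_\omega$. Here $\sum_\omega\Y_\omega\Y_\omega^\top=d_3r_1\I$ and $\sum_\omega\Y_\omega^\top\Y_\omega=d_2\I$, so $b=\beta$ and $v=m$ are admissible. Thus $\op{\eta\sum_i\epsilon_i\Y_{\omega_i}}\lesssim\sigma\alpha$.

For the residual, take $\A_\omega=\Delta_\omega\Y_\omega$, whose sum vanishes by \eqref{eq:pyth}. We have $\Y_\omega\Y_\omega^\top\preceq\beta^2\be_k\be_k^\top$ and $\Y_\omega^\top\Y_\omega\preceq\beta^2\be_g\be_g^\top\otimes\I$. So \eqref{eq:Delta} allows $v=m\beta^2\zeta^2\delta^2$ and $b=\beta\zeta(\beta\delta+\gamma\delta/\sqrt{d_1})$. Adding the two contributions and using \eqref{eq:scales},
\[
\op{\Z}\lesssim\theta s\delta+\sigma\alpha+\Gamma .
\]
Since $\kappa\sqrt r\,\theta s\le\theta\nu\lambda\le\lambda$, this gives \eqref{eq:Z}. Finally, \eqref{eq:gamma} and \eqref{eq:scales} give $\Gamma\le2\sqrt\mu\,\theta\cdot\alpha\beta\zeta\le\theta s$, because $2\sqrt\mu\,\theta\le\theta\nu\le1$. By conditions (1)--(3),
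\[
\kappa\sqrt r\,\op{\Z}\lesssim\theta\nu\lambda+\kappa\sqrt r\,\sigma\alpha\lesssim\big(C_1^{-1/2}+C_2^{-1}\big)\lambda .
\]
This is (E3) when $C_1$ and $C_2$ are large.
\end{proof}

\end{document}
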